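# Algorithmic Threshold Saturation on Rings of Coupled Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether spatial coupling still helps an algorithm when the coupled chain is closed into a ring. We answer for large $K$ and $Q$ within the class of stable algorithms, which contains local and low-degree algorithms. The answers for $K$-SAT and $Q$-coloring are opposite. For $K$-SAT above density $C(\varepsilon)2^K\ln K/K$, every stable algorithm leaves a full coupling window of the ring in which it violates at least $1-\varepsilon$ times as many clauses as a random assignment. This holds for every window size $w$ and every length. For $w\ge K$ and densities up to $2^K/50$ the bound is sharp to within the factor $1-\varepsilon$: essentially the best one can do is to cut the ring open. For coloring, closing the chain costs nothing to leading order. For fixed $w$, long chains and $Q\to\infty$, the threshold of stable algorithms is at average degree $\frac{2w}{w+1}Q\ln Q$ with either boundary condition. For wide windows this approaches the colorability threshold, although the survey propagation threshold of the ring does not saturate.

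## 1 Introduction

Spatial coupling originated in coding theory, where it raises the threshold of iterative decoding to that of optimal decoding [2]. Hassani, Macris and Urbanke [1] carried the construction over to random constraint satisfaction problems (CSP). They place $L$ systems of $N$ variables along a line and couple them across a window of size $w$. They prove that the SAT-UNSAT threshold of a long chain is that of the individual system, and they find that the survey propagation (SP) threshold saturates towards it. Achlioptas, Hassani, Macris and Urbanke [3] later showed that algorithms also benefit, by analyzing unit clause propagation on the chain.

These effects start at the ends of the chain, where variables have fewer constraints. A periodic chain, which we call a *ring*, also appears in [1], as a tool for the interpolation proof. It has the same local limit and the same free energy as the individual system. It is noted in [1] that its SP threshold does not saturate, because the SP equations have a translation invariant solution.

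An algorithm, however, sees the positions and is free to break translation invariance. So it is natural to ask whether *the ring is as hard as the individual system, or as easy as the open chain*. We have not found this question in the literature. It cannot be settled by computing energies per node as $L\to\infty$, since ignoring $w-1$ positions opens the ring at a cost $O(w/L)$ per node. What matters for finding solutions is whether the resulting defect can be repaired.

Let us recall what is known for individual systems. For $K$-SAT, solutions exist up to density about $2^K\ln 2$ [4], and the algorithm of Coja-Oghlan [5] reaches about $2^K\ln K/K$. For coloring, solutions exist up to degree about $2Q\ln Q$ [6], and greedy coloring [7] reaches about $Q\ln Q$. In both cases the algorithms stop where the solution space shatters [8]. The overlap gap method of Gamarnik and Sudan [9] gives rigorous barriers for restricted classes of algorithms. Rahman and Virág [10] and Wein [11] obtained the sharp barrier for independent sets. Bresler and Huang [12] obtained a barrier for $K$-SAT at $4.911\cdot 2^K\ln K/K$, and Huang and Sellke [13] strengthened these results to vanishing success probability. Applied to a single window of a ring, such results lose a factor $w$. They therefore say nothing about the wide windows for which saturation occurs.

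We work with *stable* algorithms, for which redrawing one constraint changes $o(N)$ output values on average. Our negative results concern this class only.

For $K$-SAT the defect cannot be repaired (theorem 1). Above a constant times $2^K\ln K/K$, uniformly in $w$ and $L$, a stable algorithm does hardly better than a random guess on some stretch of $w$ positions. When $w\ge K$, the open chain can be solved with arbitrarily small energy up to density $2^K/50$. Thus a single window of constraints changes the reachable density by a factor of order $K/\ln K$, however long the chain is. We also show that the gain on the open chain is at most of order $w$ (theorem 2).

For coloring the defect can be avoided (theorem 3). Different colors can cut the ring at different places, and a greedy algorithm then finds a proper coloring up to degree $(1-\varepsilon)\frac{2w}{w+1}Q\ln Q$, for large $Q$ and long rings. For each fixed $w$ the constant $2w/(w+1)$ is optimal among stable algorithms, on the ring and on the open chain.

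Section 2 contains the definitions and statements. Sections 3 and 4 give the algorithms, and section 5 proves the negative results. These proofs use the reversible path of instances of [13], the conditional entropy increments of [12], and the sequences of independent sets of [11]. The new ingredient for $K$-SAT is a race between blocks of the ring, which finds the place where the output moves fastest and removes all dependence on $w$ and $L$. For coloring it is a peeling inequality for density profiles, which produces the constant.

## 2 General Setting

### 2.1 Open chains and rings

We use the ensemble $[N,K,\alpha,w,L]$ of [1, section 2], with $L\ge w$. Each position $y$ carries a set $V_y$ of $N$ variables. Each position $z\in\{1,\dots,L\}$ carries $M=\lfloor\alpha N\rfloor$ independent constraints. A constraint at $z$ picks a uniform tuple $\underline i\in W_z^K$ from the window
$$W_z=V_z\cup\dots\cup V_{z+w-1}.$$
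In the *open chain* the variable positions are $1,\dots,L+w-1$. In the *ring* they are taken modulo $L$. The individual ensemble is the case $w=L=1$.

*The $K$-SAT problem.* A clause also picks a uniform $\underline s\in\{0,1\}^K$. Its $l$-th literal is false under $x$ if $x_{i_l}=s_l$, so the clause is violated iff $x_{\underline i}=\underline s$. We set
$$\hat\alpha=2^{-K}\alpha,\qquad \mu=2^{-K}M .$$
An assignment chosen without looking at the instance violates $\mu+o(N)$ clauses at each position.

*The $Q$-COL problem.* Here $K=2$, and a constraint is violated if its two variables have the same color. We set $c=2\alpha$, the average degree in the bulk. When speaking of proper colorings we ignore loops, whose expected number is $O(1)$.

The *value* of a constraint is the data $(z,\underline i,\underline s)$, or $(z,\underline i)$ for coloring. The abbreviation w.h.p. and the symbols $o(\cdot)$, $O(\cdot)$, $\Omega(\cdot)$ refer to $N\to\infty$ with all other parameters fixed, unless another limit is indicated.

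### 2.2 Stable algorithms

An algorithm is a map $A(G,\omega)$ from an instance $G$, with its positions, and an independent random seed $\omega$ to an assignment. Let $G'$ be obtained from $G$ by redrawing one uniformly chosen constraint at its position. Let $d$ denote Hamming distance.

**Definition 1 (Stability).** The algorithm $A$ is *stable* if $\mathbb E\, d(A(G,\omega),A(G',\omega))=o(N)$.

This is a sublinear average sensitivity condition, in the spirit of [14]. It places no limit on running time. Algorithms of bounded radius are stable. So are polynomials $f$ of degree $D=o(N)$ with $\mathbb E\|f\|^2=O(N)$, followed by randomized rounding as in [13]. Indeed, the Efron–Stein decomposition gives $\mathbb E\|f(G)-f(G')\|^2=O(D)$, so the rounded outputs differ in $O(\sqrt{DN})$ places on average.

### 2.3 Algorithmic thresholds

**Theorem 1 (Cost of closing a $K$-SAT chain).** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ such that the following holds for all $K\ge 8/\varepsilon$ and all $L\ge w\ge1$.*

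*(a) Let $\alpha\ge C\,2^K\ln K/K$. For every stable algorithm on the ring, w.h.p. there are $w$ consecutive positions at which its output violates more than $(1-\varepsilon)w\mu$ clauses in total.*

*(b) Let $\alpha\le\frac1{50}2^K\min(1,w/K)$ and $\eta>0$. There are stable linear-time algorithms which w.h.p. violate at most $\eta N$ clauses of the open chain, and at most $(w-1)\mu+\eta N$ clauses of the ring.*

When both conditions on $\alpha$ hold, the least number of violated clauses that a stable algorithm can achieve on the ring lies between $(1-\varepsilon)w\mu$ and $w\mu$, for every $L$.

**Remark about the ground state.** This defect is purely algorithmic. The interpolation in [1, section 5.2] shows, for each fixed $L$, that the ring has the same limiting ground state energy per node as the individual ensemble. For large $K$ that energy vanishes up to $\alpha=2^K\ln2-O(K)$ [4].

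**Theorem 2 (Role of the window for $K$-SAT).** *Let $\varepsilon,C,K,w,L$ be as in theorem 1.*

*(a) Let $\alpha\ge Cw\,2^K\ln K/K$. Every stable algorithm on the open chain w.h.p. violates more than $(1-\varepsilon)\mu$ clauses at every position.*

*(b) Put $k=K/w$ for the open chain and $k=K$ for the ring. For every $\alpha$, a stable linear-time algorithm w.h.p. violates at most $\mu\exp(-ke^{-\hat\alpha k})+o(N)$ clauses at every position.*

At $\hat\alpha=(1-\varepsilon)\ln k/k$ the bound in (b) is $\mu\exp(-k^\varepsilon)$. Hence the density in theorem 1(a) has the right order in $K$. So does the density in theorem 2(a), when $w\le K^{1-\delta}$ for a fixed $\delta>0$. Part (a) also shows that stable algorithms need a window of order at least $K/\ln K$ to solve the open chain at a fixed fraction of the SAT-UNSAT threshold.

**Theorem 3 (Threshold for coloring).** *Let $\gamma_w=2w/(w+1)$ and $\varepsilon\in(0,1)$. The following holds both for the ring and for the open chain.*

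*(a) There are $J$ and $Q_0$, depending only on $\varepsilon$, such that if $Q\ge Q_0$, $L\ge Jw$ and $c\le(1-\varepsilon)\gamma_wQ\ln Q$, then a stable linear-time algorithm finds a proper $Q$-coloring w.h.p.*

*(b) There are $L_1$ and $Q_1$, depending only on $\varepsilon$ and $w$, such that if $Q\ge Q_1$, $L\ge L_1$ and $c\ge(1+\varepsilon)\gamma_wQ\ln Q$, then every stable algorithm w.h.p. violates more than $N/c$ constraints.*

Since $\gamma_w\to2$, the algorithmic threshold of the ring saturates to the colorability threshold, to leading order in $Q$.

**Remark about the shape of the window.** In this ensemble the displacement along an edge has the triangular law $(w-|j|)_+/w^2$. The equations of [1, section 4] use the uniform law on $\{-w+1,\dots,w-1\}$, and the two are not interchangeable. Suppose that vertices fewer than $w$ positions apart are joined with probability $c/((2w-1)N)$. Give each residue class of positions modulo $w$ its own $\lfloor Q/w\rfloor$ colors. It then remains to color Erdős–Rényi graphs of degree $c/(2w-1)$. Conversely, $w$ consecutive positions induce an Erdős–Rényi graph of degree $cw/(2w-1)$. By [6], that open chain has colorability threshold asymptotic to $(4-2/w)Q\ln Q$ as $Q\to\infty$. All our theorems concern the triangular law.

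### 2.4 Poisson instances

Each of our algorithms first pads its input. At each position it draws a Poisson number with mean $M+N^{2/3}$, and it adds fresh constraints (or removes some) to reach that number. W.h.p. nothing is removed. In the padded instance the multiplicities of the different values are independent Poisson variables. We call their means *intensities*. If values are examined adaptively, the multiplicities of the unexamined ones keep their original joint law.

The linear running times will be evident. Stability is checked in appendix A.

## 3 Coupled $K$-SAT Problem

### 3.1 The open chain and the cut ring

We prove theorem 1(b). The use of unit clause propagation on the open chain is due to [3]. We need a version with a bounded number of rounds, and we do not optimize the constant.

Divide each $V_y$ into $R$ batches of equal size, up to rounding, and order all batches from left to right. A clause is *unit* if exactly one of its literals is unassigned and the others are false. Round $t$ has two steps.

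1. Every unassigned variable of a unit clause receives the value satisfying that clause, or the value $1$ in case of conflict.
2. The variables of batch $t$ that are still unassigned receive the value $0$.

Let $D_t$ be the set of variables assigned in round $t$. Let $\mathcal U_t$ be the set of clause values that are unit after round $t$ and were not unit before it. The sets $\mathcal U_t$ are disjoint, and they contain all the values that the algorithm examines. Every unit clause present after round $t$ has its value in $\mathcal U_t$, since older ones have been processed. There are boundedly many rounds, so w.h.p. each count below is within $o(N)$ of its conditional mean, by Chebyshev's inequality.

**The wave is subcritical.** Let $y$ be the position of batch $t$. We show by induction that, w.h.p., after round $t$,
$$|D_t|\le 2N/R,\quad\text{and at most $N/2$ variables are assigned at each position } y'>y. \tag{1}$$
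This is clear for $t=1$. Assume it for $t$, and let $f_z$ be the unassigned fraction of $W_z$. Windows ending to the left of $y$ have $f_z=0$. A window with $j$ positions to the right of $y$ has $f_z\ge j/(2w)$. Hence, for each variable $v$,
$$\sum_{z:\ v\in W_z,\ f_z>0}e^{-Kf_z/2}\le\sum_{j\ge0}e^{-Kj/(4w)}\le1+\frac{4w}K. \tag{2}$$
The assumption on $\alpha$ gives $\hat\alpha(K/w+4)\le1/10$.

A value in $\mathcal U_t$ contains a variable of $D_t$. Also $K(K-1)f(1-f)^{K-2}\le\frac32Ke^{-Kf/2}$ for $K\ge8$. Up to a factor $1+o(1)$, the intensity of $\mathcal U_t$ is therefore at most
$$\sum_z2\mu K(K-1)\frac{|D_t\cap W_z|}{wN}f_z(1-f_z)^{K-2}\le3\hat\alpha\Big(\frac Kw+4\Big)|D_t|\le\frac3{10}|D_t| .$$
Thus $|D_{t+1}|\le N/R+\frac35N/R+o(N)\le 2N/R$.

Now fix $y'>y$. Consider the values in $\mathcal U_1\cup\dots\cup\mathcal U_t$ whose unassigned literal was in $V_{y'}$. All their other literals are false after round $t$. By (2), their total intensity is at most
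$$(1+o(1))\sum_{z:\ V_{y'}\subset W_z}2\mu\frac Kw(1-f_z)^{K-1}\le 2\hat\alpha\Big(\frac Kw+4\Big)N+o(N)\le\frac N5+o(N).$$
Until the batches reach $y'$, only such clauses cause assignments in $V_{y'}$. This proves (1) for $t+1$.

**Few clauses are violated.** In this paragraph the constants in $O(\cdot)$ do not depend on $R$. A violated clause that was once unit was in conflict with another unit clause created in the same round. By (1), the number of unit clauses created on a given variable in a given round is Poisson with mean $O(1/R)$. These numbers are conditionally independent over the variables. The $O(R)$ rounds therefore produce $O(N/R)$ conflicting pairs.

A violated clause that was never unit has two literals assigned in the same round. Such values were never examined, and by (1) their total intensity is $O(N/R)$. Taking $R$ large proves the claim for the open chain.

On the ring, ignore the $w-1$ positions whose windows wrap around. What remains is an open chain, to which we apply the algorithm. The ignored clauses are independent of the output, so $(w-1)\mu+o(N)$ of them are violated. This proves theorem 1(b). ∎

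### 3.2 A single sweep

We prove theorem 2(b). The idea of flipping variables on which no clause relies comes from [5].

On the ring, say that a clause *owns* all its variables. On the open chain, say that a clause at $z$ owns its variables in $V_{z+w-1}$. Start with all variables equal to $0$. Visit the positions in increasing order, and the variables of each position in random order. When visiting $v$, let $E_v$ be the set of values that own $v$ and would be violated if $v$ were set to $1$. Set $v$ to $1$ iff no clause has its value in $E_v$.

A clause found in an earlier set $E_{v'}$ kept $v'$ at $0$. It is therefore satisfied by $v'$ and does not lie in $E_v$. So the examined values in $E_v$ are absent from the instance, while the others have total intensity at most $\hat\alpha k+o(1)$. Given the past, $v$ is thus set to $1$ with probability at least $e^{-\hat\alpha k}-o(1)$. By Azuma's inequality, w.h.p. at least this fraction of each $V_y$ is set to $1$.

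Consider a value violated by the final assignment. If it owns a variable equal to $1$, let $v$ be the last such variable visited. The value was in $E_v$, so it is absent. Otherwise the value is in no $E_v$ and was never examined. At each position the values of this second kind have total intensity at most
$$\mu\Big(1-\frac kKe^{-\hat\alpha k}\Big)^K+o(N)\le\mu\exp(-ke^{-\hat\alpha k})+o(N).$$
Concentration of Poisson variables completes the proof. ∎

## 4 Coupled $Q$-Coloring Problem

We prove theorem 3(a). The vertices of a ring can be split into groups, each of which induces an open chain, and the groups can be given disjoint palettes. Color classes with unequal profiles are also used in the study of the chromatic number of block models [15].

**The algorithm.** Let $J=1+\lceil4/\varepsilon\rceil$. Choose $J$ disjoint arcs of $w-1$ consecutive positions, called *cuts*, one for each of $J$ groups. Divide each $V_y$ evenly among the groups whose cut does not contain $y$. Each group then has at most $N/(J-1)+1$ vertices per position. Give each group its own $q=\lfloor(Q-3)/J\rfloor$ colors, and keep three colors in reserve.

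For each group, go around the ring starting just after its cut, and visit the group's vertices at each position in random order. Give each vertex the first color of the palette that no neighbor already has. If there is none, leave the vertex *blank*. Finally, color each component of the blank subgraph with the three reserved colors, provided it has at most one cycle. Any other component receives a fixed color.

On the open chain, use a single group with $Q-3$ colors and go from left to right. The estimates below hold there too, with $J-1$ replaced by $1$.

**Few vertices are blank.** No window reaches across a cut. Two positions of a group that are $j$ steps apart in its order therefore share $(w-j)_+$ windows. The edges from a vertex to earlier vertices of its group have total intensity at most
$$\Delta=\frac{c+o(1)}{J-1}\sum_{j=0}^{w-1}\frac{w-j}{w^2}=\frac{c+o(1)}{(J-1)\gamma_w}.$$
For $Q\ge Q_0(\varepsilon)$ we have $\Delta/q\le(1-\varepsilon/2)\ln Q$.

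When visiting $v$ we examine only its edges to vertices of its group that are already colored. Given the past, the numbers of edges to the $q$ colors are independent Poisson variables. Their means $m_a$ satisfy $\sum_am_a\le\Delta$. By convexity, the probability that $v$ stays blank is
$$\prod_a(1-e^{-m_a})\le\exp\Big(-\sum_ae^{-m_a}\Big)\le\exp\big(-qe^{-\Delta/q}\big)\le\exp\Big(-\frac{Q^{\varepsilon/2}}{2J}\Big)\le\frac1{8c}.$$
The last step uses $c\le 2Q\ln Q$ and $Q_0$ large. By Azuma's inequality, w.h.p. each position has at most $N/(4c)$ blank vertices.

**The blank vertices can be colored.** No pair of blank vertices has been examined. Given the run, the edges from a blank vertex to the other blank vertices thus have total intensity at most $1/2$. A component with two cycles contains a path with an additional edge from each of its ends to a vertex of the path. The expected number of such subgraphs is at most
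$$\sum_rO(N)\,2^{-r}(r+1)^2\,O(N^{-2})=O(1/N).$$
So w.h.p. every blank component has at most one cycle, and the final coloring is proper. ∎

## 5 Proofs of theorems 1(a), 2(a) and 3(b)

### 5.1 A path of instances

Let $G_0$ be a random instance. Obtain $G_t$ from $G_{t-1}$ by redrawing each constraint independently with probability $\rho$. The *schedule* records which constraints are redrawn at which times. Put $\tau=\lceil\ln(2K)/\rho\rceil$. A schedule is *regular* if, in any $\tau$ consecutive steps, at least $(1-1/K)M$ distinct constraints are redrawn at each position.

The following lemma is a form of the positive correlation argument of [13].

**Lemma 1.** *Let $A$ be stable. Let $\mathcal S$ be a set of pairs (instance, assignment) such that $\mathbb P((G,A(G,\omega))\in\mathcal S)\ge p>0$ for infinitely many $N$. Fix $\delta>0$ and an integer $B\ge1$. Along those $N$ there are a rate $\rho$ with $\tau=o(N)$, a seed $\omega$, and a regular schedule of length $T=2B\tau$ with the following property. Given the schedule, the assignments $x^t=A(G_t,\omega)$ satisfy*
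$$(G_t,x^t)\in\mathcal S\ \ (0\le t\le T),\qquad d(x^t,x^{t-1})\le\delta N\ \ (1\le t\le T) \tag{3}$$
*with probability at least $e^{-o(N)}$.*

*Proof.* Choose $s_N\to0$ with $s_N\ge1/N$ such that the expectation in definition 1 is at most $s_NN$. Take $\rho=1/(N\sqrt{s_N})$. Perform the redraws of one step one at a time, in random order. The triangle inequality gives
$$\mathbb E\,d(x^0,x^1)\le\rho LM\,s_NN=o(N).$$

The transition operator of $(G_t)$ is self-adjoint and positive semidefinite, and it fixes constants. Hence $(G_0,x^0)$ and $(G_1,x^1)$ both lie in $\mathcal S$ with probability at least $p^2$. So for large $N$ and some $\omega$, (3) holds for a single step with probability at least $p^2/2$.

Let $\Gamma$ be the transition kernel multiplied by the indicator of such a step. It is still self-adjoint. Since $T$ is even, the spectral theorem and Jensen's inequality show that (3) has probability
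$$\langle1,\Gamma^T1\rangle\ge\langle1,\Gamma1\rangle^T\ge(p^2/2)^T=e^{-o(N)}.$$
Finally $(1-\rho)^\tau\le1/(2K)$, so the schedule fails to be regular with probability $e^{-\Omega(N)}$. Averaging over the regular schedules gives the claim. ∎

From now on the seed and the schedule are fixed. In particular $x^t$ is a function of $G_t$. In each application we reach a contradiction by showing that (3) has probability $e^{-\Omega(N)}$. Union bounds over boundedly many times cost only a factor $N^{O(1)}$.

**Lemma 2.** *Let $E_1,\dots,E_m$ be disjoint sets of constraint values, and let $t_1,\dots,t_m\le T$. Put*
$$X=\sum_j\#\{\text{constraints of }G_{t_j}\text{ with value in }E_j\},\qquad\Lambda=\mathbb EX .$$
*Then for $\lambda>0$,*
$$\mathbb P(X\le a)\le\exp\big(\lambda a-(1-e^{-\lambda})\Lambda\big),\qquad \mathbb P(X=0)\le e^{-\Lambda}.$$
*If all $t_j\ge s+\tau$, the same bounds hold conditionally on $G_0,\dots,G_s$, with $\Lambda$ replaced by $(1-1/K)\Lambda$.*

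*Proof.* The instances are built from independent draws of constraints. Since the $E_j$ are disjoint, each draw contributes $0$ or $1$ to $X$, however long it survives. So $X$ is a sum of independent Bernoulli variables, and Chernoff's bound applies. For the conditional statement, count only the constraints redrawn during $(s,s+\tau]$. ∎

### 5.2 Proof of theorem 1(a)

Set
$$\beta=\frac{32}\varepsilon\ln\frac{8e}\varepsilon,\qquad C=\frac{400\beta}{\varepsilon^2},\qquad h=\frac{\beta\ln K}K .$$
Let $\mathcal S$ consist of the pairs for which any $w$ consecutive positions carry at most $(1-\varepsilon)w\mu$ violated clauses. Suppose the statement fails. Apply lemma 1 with $B=LK$, and with $\delta\le1/2$ small enough that its binary entropy is at most $h$.

**Blocks.** Let $\ell=\lceil\varepsilon w/4\rceil$. Partition the ring into arcs of between $\ell$ and $2\ell-1$ positions. The set of variables of one arc is a *block*.

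For each block $b$ there is a set $Z_b$ of consecutive positions whose windows contain $b$, with
$$(1-\varepsilon/2)w\le w-2\ell+2\le|Z_b|\le w. \tag{4}$$
This is the only place where we use that the chain is closed. Let $b^+$ be the union of the blocks meeting these windows. It spans at most $2w+2(2\ell-2)\le3w$ positions, so $|b^+|\le3wN$.

**Conditional entropy.** Let $F$ be a list of assignments. The *column* of a variable $i$ is $(y_i)_{y\in F}$. Let $H_b(x|F)$ be the Shannon entropy of $x_i$ given the column of $i$, for $i$ uniform in $b$. We use three standard facts.

1. $H_b(x|F)$ does not increase when $F$ grows, and it vanishes if $x\in F$.
2. If $d(x,x')\le\delta N$, then $H_b(x|F)\le H_b(x'|F)+h$.
3. For a given $F$ of bounded length, at most $N^{O(1)}e^{a|b|}$ restrictions $x|_b$ satisfy $H_b(x|F)\le a$.

Fact 2 holds because $x_i\oplus x_i'$ has entropy at most $h$. Fact 3 is the method of types.

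**Lemma 3.** *Let $|F|\le K$, $H_b(x|F)\ge h$ and $z\in Z_b$. For uniform $\underline i\in W_z^K$, with probability at least $1-\varepsilon/4$ we have $x_{\underline i}\ne y_{\underline i}$ for all $y\in F$.*

*Proof.* For $i\in b$, let $p_i$ be the frequency of the value $x_i$ among the variables of $b$ with the same column as $i$. For $i\notin b$ put $p_i=1$. Let
$$Y_i=\min\Big(1,\frac{\ln(1/p_i)}{2\ln K}\Big).$$
The average of $\ln(1/p_i)$ over $b$ is $H_b(x|F)$. The variables with $p_i<K^{-2}$ contribute at most $2K^{-2}\ln K$ to it, because each column has at most one value of such small frequency. So the average of $Y_i$ over $b$ is at least $\beta/(2K)-K^{-2}\ge\beta/(4K)$.

Each entry of $\underline i$ falls in $b$ with probability at least $\varepsilon/4$. Hence $\mathbb E\sum_lY_{i_l}\ge\varepsilon\beta/16$. Using $e^{-Y}\le1-Y/2$ on $[0,1]$, we get
$$\mathbb P\Big(\prod_lp_{i_l}>K^{-2}\Big)\le\mathbb P\Big(\sum_lY_{i_l}<1\Big)\le e^{1-\varepsilon\beta/32}=\frac\varepsilon8 .$$

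Now condition on which entries of $\underline i$ fall in $b$, and on their columns. On these entries the members of $F$ take at most $K$ known patterns. The values of $x$ on them are independent, and $\prod_lp_{i_l}$ is the conditional probability of the pattern that occurs. The probability that this pattern is one of the known ones while $\prod_lp_{i_l}\le K^{-2}$ is therefore at most $K\cdot K^{-2}\le\varepsilon/8$. ∎

We will use lemma 2 with $\lambda=\varepsilon/4$. If $\Lambda\ge(1-3\varepsilon/4)mw\mu$, then $1-e^{-\lambda}\ge\lambda-\lambda^2/2$ gives
$$\mathbb P\big(X\le(1-\varepsilon)mw\mu\big)\le\exp\Big(-\frac{\varepsilon^2}{32}mw\mu\Big)\le e^{-12\,mhwN}. \tag{5}$$
The last step uses the choice of $C$ and holds for large $N$. The conditional version holds if $(1-1/K)\Lambda$ satisfies the same lower bound.

**The race.** Each block $b$ keeps its own list $F_b$, initially $(x^0)$. At each time $t\ge1$, every block with $H_b(x^t|F_b)\ge h$ appends $x^t$ to its list. The race stops as soon as some block has made $K$ additions, and one such block is declared the *winner*.

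On the event (3), facts 1 and 2 show that throughout the race, for every block $b$,
$$H_b(x^t|F_b)\le2h\ \text{ before the update at time }t,\qquad H_b(x^t|F_b)<h\ \text{ after it}. \tag{6}$$

**The race ends.** Fix a time $s\le T-\tau$ and any block $b$. Condition on $G_0,\dots,G_s$, which determines the lists at time $s$. Suppose that the race is still running and that nothing is appended during $(s,s+\tau]$. Then $x^{s+\tau}$ has conditional entropy less than $h$ in every block, relative to these lists. By fact 3, its restriction to $b^+$ belongs to a known set of size at most $N^{O(1)}e^{3hwN}$.

For each member of this set, let $E_1$ be the set of values at positions in $Z_b$ that it violates. By (4),
$$(1-1/K)\Lambda=(1-1/K)|Z_b|\mu\ge(1-3\varepsilon/4)w\mu .$$
By (5), that member violates at most $(1-\varepsilon)w\mu$ clauses of $G_{s+\tau}$ in $Z_b$ with conditional probability at most $e^{-12hwN}$. A union bound excludes all members at once.

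Thus, on (3) and outside an event of probability $e^{-\Omega(N)}$, some list grows in every $\tau$ steps. There are at most $L$ blocks, so the race has a winner by time $LK\tau$.

**There is no winner.** Let $b$ be the winner, with list $(y^0,\dots,y^K)$. Here $y^0=x^0$ and $y^j=x^{t_j}$. We count the possible restrictions of this list to a block $b'\subset b^+$ in three stages.

- The restriction of $x^0$ has $2^{|b'|}$ possibilities.
- The list of $b'$ has at most $K$ further entries. By (6) and fact 3, each has at most $N^{O(1)}e^{2h|b'|}$ possible restrictions, given the earlier ones.
- By (6) and fact 1, each $y^j$ has conditional entropy at most $h$ in $b'$ relative to the final list of $b'$. So each has at most $N^{O(1)}e^{h|b'|}$ possible restrictions.

Multiply these bounds over the blocks of $b^+$. The restriction of $(y^0,\dots,y^K)$ to $b^+$ then belongs to a deterministic set of size at most
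$$N^{O(1)}\exp\big(3wN(\ln2+3Kh)\big)\le e^{10KhwN}. \tag{7}$$
It also satisfies $H_b(y^j|y^0,\dots,y^{j-1})\ge h$ for $j=1,\dots,K$.

Fix such a restriction, and fix the times $t_j$. Let $E_j$ consist of the values $(z,\underline i,y^j_{\underline i})$ with $z\in Z_b$ and $y^j_{\underline i}\notin\{y^0_{\underline i},\dots,y^{j-1}_{\underline i}\}$. These sets are disjoint. By lemma 3 and (4),
$$\Lambda\ge K(1-\varepsilon/4)|Z_b|\mu\ge(1-3\varepsilon/4)Kw\mu .$$
Every value in $E_j$ is violated by $y^j$, so (3) forces $X\le(1-\varepsilon)Kw\mu$. By (5) this has probability at most $e^{-12KhwN}$.

A union bound over $b$, the times and the set counted in (7) shows that (3) has probability $e^{-\Omega(N)}$. This contradicts lemma 1. ∎

### 5.3 Proof of theorem 2(a)

Fix a position $z$. Its clauses form an individual instance with $wN$ variables and density $\alpha/w$. Regard all the other clauses as part of the seed, and restrict the output to $W_z$. This gives an algorithm for the individual ensemble. It is stable, since the expectation in definition 1 grows by at most a factor $L$. Now apply theorem 1(a) with $w=L=1$, and take a union bound over $z$. ∎

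### 5.4 Proof of theorem 3(b)

Let $\mathcal Y$ be a set of $n$ consecutive positions, each lying in $w$ windows. It exists when $L\ge L_1=n+2w$. For $y,y'\in\mathcal Y$ put
$$P_{yy'}=\frac{(w-|y-y'|)_+}{w^2}.$$
The expected number of edges between two given distinct vertices at positions $y$ and $y'$ is $(c+o(1))P_{yy'}/N$.

**Lemma 4 (Peeling of profiles).** *Let $\theta>0$ and $\psi\in[0,\infty)^{\mathcal Y}$ satisfy $\sum_y\psi_y>\theta\gamma_w(n+w-1)$. Then there is a nonempty subset $S$ of the support of $\psi$ with*
$$\sum_{y'\in S}P_{yy'}\psi_{y'}>\theta\quad\text{for all }y\in S. \tag{8}$$

*Proof.* Suppose not. Then the positions of the support can be removed one at a time so that, when $y$ is removed, $\sum_{y'}P_{yy'}\psi_{y'}\le\theta$. Here the sum runs over $y$ and the positions still present. Multiply by $\psi_y$ and add. Each pair of distinct positions appears once, and $P_{yy}=1/w$. Writing $\Psi=\sum_y\psi_y$, we obtain
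$$\theta\Psi\ge\frac12\sum_{y,y'}P_{yy'}\psi_y\psi_{y'}+\frac1{2w}\sum_y\psi_y^2 .$$
The double sum equals $\sum_z\big(\frac1w\sum_{y:V_y\subset W_z}\psi_y\big)^2$, taken over the $n+w-1$ windows meeting $\mathcal Y$. Applying Cauchy–Schwarz to both terms gives
$$\theta\Psi\ge\frac12\Big(1+\frac1w\Big)\frac{\Psi^2}{n+w-1}=\frac{\Psi^2}{\gamma_w(n+w-1)},$$
which contradicts the hypothesis. ∎

**Parameters.** Let $\theta=1+\varepsilon/4$, $\eta=\varepsilon/8$ and $\zeta=\varepsilon/32$. Choose $n$, then $D$, then $m$, so that
$$(1+\varepsilon/2)\gamma_wn-\eta n-1>\theta\gamma_w(n+w-1),\qquad D=2wn+1,\qquad \frac{\varepsilon\zeta}8(m-1)\ge D+2 .$$
These numbers depend only on $\varepsilon$ and $w$. We take $Q_1$, and hence $c$, large in terms of them. Sizes of vertex sets are measured in the unit $u=N\ln c/c$. Since $c/\ln c$ is increasing for large $c$, the assumption on $c$ gives $N/Q\ge(1+\varepsilon/2)\gamma_wu$.

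**From a coloring to an independent set.** Take a coloring that violates at most $N/c$ constraints, and delete the vertices of those constraints. This deletes at most $2N/c\le u$ vertices. Some color $a$ retains at least $((1+\varepsilon/2)\gamma_wn-1)u$ vertices at the positions of $\mathcal Y$. Let $\psi_y$ be their number in $V_y$, divided by $u$ and rounded down to a multiple of $\eta$.

Lemma 4 gives a set $S$ satisfying (8). If some $\psi_y$ exceeds $2w$, take instead $S=\{y\}$ and $\psi_y=2w$, which also satisfies (8). In either case $\eta\le\psi_y\le2w$ on $S$. The number of possible triples $(a,S,\psi|_S)$ does not depend on $N$.

Suppose the statement fails. Then, along a subsequence and with probability bounded below, the algorithm outputs such a coloring with one fixed triple. Let $\mathcal S$ be the corresponding set of pairs. Apply lemma 1 with $\delta=1/c$ and $B=m$.

On the event (3), let $I^t$ consist of the first $\lceil\psi_yu\rceil$ undeleted vertices of color $a$ in $V_y$, for each $y\in S$. Then $I^t$ is independent in $G_t$, and
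$$|I^t|\le Du,\qquad|I^t\setminus I^{t-1}|\le5N/c\le\zeta u .$$

Put $t_1=0$. Given $t_1,\dots,t_j$, write $I_j=I^{t_j}$ and $U_j=I_1\cup\dots\cup I_j$. Let $t_{j+1}$ be the first later time at which $|I^t\setminus U_j|\ge\zeta u$. Then
$$k_j:=|I_j\setminus U_{j-1}|\in[\zeta u,2\zeta u]\qquad(j\ge2).$$

**The times $t_2,\dots,t_m$ exist.** Condition on $G_0,\dots,G_s$, and suppose that $t_j=s$ for some $j<m$. If $t_{j+1}>s+\tau$, then for any $y\in S$ the known set $U_j\cap V_y$ contains at least $\eta u/2$ vertices that are independent in $G_{s+\tau}$. There are at most $2^{mDu}$ candidate subsets. By lemma 2, applied to a single window containing $V_y$, each is independent with conditional probability at most
$$\exp\Big(-(1-o(1))\frac M2\Big(\frac{\eta u}{2wN}\Big)^2\Big)=\exp\Big(-(1-o(1))\frac{\eta^2}{16w^2}\,u\ln c\Big).$$
For large $c$ the union bound is $e^{-\Omega(N)}$. So, on (3) and outside an event of that probability, $t_m\le m\tau$.

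**The sets $I_1,\dots,I_m$ do not exist.** Fix the times and the numbers $k_j$. For large $c$ there are at most $c^{Du}$ choices for $I_1$. Given the earlier sets, there are at most $2^{mDu}\binom{nN}{k_j}\le2^{mDu}c^{k_j}$ choices for $I_j$.

For $j\ge2$, let $E_j$ be the set of values joining $I_j\setminus U_{j-1}$ to $I_j\cap U_{j-1}$. These sets are disjoint, because the endpoint that appears later determines $j$. By (8) and $k_j\le2\zeta u$, every $y\in S$ satisfies
$$\sum_{y'\in S}P_{yy'}\,|I_j\cap U_{j-1}\cap V_{y'}|\ge(\theta-2\zeta)u .$$
Consequently
$$\Lambda\ge\frac{c+o(1)}N(\theta-2\zeta)u\sum_jk_j\ge\Big(1+\frac\varepsilon8\Big)\ln c\,\sum_jk_j .$$
Independence of each $I_j$ in $G_{t_j}$ requires $X=0$. By lemma 2, the expected number of admissible sequences is at most
$$c^{Du}\,2^{m^2Du}\,c^{-\frac\varepsilon8\sum_jk_j}\le c^{-u},$$
once $c\ge2^{m^2D}$. Summing over the times and the $k_j$ shows that (3) has probability $e^{-\Omega(N)}$. This contradicts lemma 1. ∎

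## 6 Conclusion

The ring has the same free energy and the same SP threshold as the individual system, for both problems studied here. These quantities do not determine what stable algorithms can do. For large $K$, the $K$-SAT ring stops them at densities of the same order as the individual system does. For large $Q$ and wide windows, the coloring ring lets them go almost twice as far. The difference is that a coloring splits into independent sets, and each of these can place its cut elsewhere.

Several questions remain open. We do not know the best constant in front of $2^K\ln K/K$ for the ring. In particular we do not know whether very wide windows gain a bounded factor over the individual system. For the open chain, theorems 1(b) and 2(a) show that the window needed to reach densities of order $2^K$ is between order $K/\ln K$ and order $K$. Finally, our results are asymptotic in $K$ and $Q$, and the behavior of the ring for $3$-SAT and $3$-coloring is not settled by them.

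## A Stability of the algorithms

Generate the random orders from independent uniform labels on the variables. Call an algorithm *almost local* if for every $\eta>0$ there is a radius $r$ with the following property: for large $N$, its output agrees, at all but $\eta N$ variables in expectation, with a rule that sees only the labeled ball of radius $r$ in the padded instance.

The expected number of variables within distance $r$ of a redrawn constraint is $O(1)$. The expectation in definition 1 is then at most $2\eta N+O(1)$ for every $\eta$. So almost local algorithms are stable.

The algorithm of section 3.1 has a bounded number of rounds and is exactly local.

In section 3.2, and in the greedy stage of section 4, the decision at $v$ depends only on the constraints containing $v$ and on earlier decisions at their variables. It is thus determined by the ball of radius $r+1$, unless $v$ ends a path of $r$ steps whose variables are visited in order. The expected number of paths of $r$ steps ending at $v$ is $O(1)^r$. On each of them at least $r/(L+w)$ variables share a position, and these are visited in the required order with probability at most $1/\lceil r/(L+w)\rceil!$. The product tends to zero as $r\to\infty$, so both procedures are almost local.

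In the last stage of section 4, color each blank component by a rule that depends only on that component. A vertex starts a blank path of $r$ edges with probability at most $2^{-r}+o(1)$. Otherwise its color is determined by the graph and the greedy decisions within distance $r$. For fixed $r$ the sizes of these balls have bounded second moments. By Cauchy–Schwarz, replacing the greedy stage by a local rule with $\eta'N$ expected errors affects $O(\sqrt{\eta'}N)$ of the balls in expectation. Taking $r$ large and then $\eta'$ small shows that the whole algorithm is almost local. ∎
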